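# Beyond Log-Concavity: Sharp Limits of Responsibility-Weighted Geometry for Gaussian Mixtures

Claude

*Autonomous unpublished manuscript*

## Abstract

Pullback geometry over a Gaussian-mixture base needs a latent metric whose shortest paths keep to regions of high likelihood. Brinkmann et al. recently proposed $P^2$, where $P$ is the responsibility-weighted mean of the component precisions, and gave conditions for geodesic log-concavity on shared-mean mixtures, or *stars*. We determine what can be guaranteed without those conditions. Our measure is the *excursion factor*, the worst ratio between the log-likelihood deficit reached by a shortest path and the least deficit that any connecting path must reach.

For stars with condition number $\kappa$, the worst-case factor of $P^2$ is $(1+o(1))\kappa$. A loss of order $\kappa$ occurs for a constant fraction of sampled pairs from a planar two-component star, under every metric that approaches the single-Gaussian score metric at a fixed Hölder rate in the responsibilities.

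Removing the square gives a factor $O(\min\{K,1+\log\kappa\})$ for $K$-component stars, and $O(K^2)$ for arbitrary Gaussian mixtures, in every dimension. In dimension at least four, both orders are optimal among all orthogonally equivariant rules that build the metric from the precisions and depend continuously on the responsibilities. When $K\gg\log\kappa\to\infty$, the optimal factor for stars is $(\frac14+o(1))\log\kappa$, and $P$ attains it.

## 1 Introduction

Pullback geometry interpolates between observations by encoding them with a normalizing flow, joining the codes by a shortest path, and decoding that path. For a Gaussian base with covariance $A$, the score-based metric $A^{-2}$ has straight geodesics, and the latent likelihood along them never falls below the smaller endpoint value [1].

Brinkmann et al. [2] extend this construction to Gaussian mixtures. They average the component precisions under the responsibilities and square the resulting matrix $P$, so that one component gives back $A^{-2}$. For diagonal stars, they prove that the density is geodesically log-concave if the precisions of different coordinates have nonpositive covariance under the responsibilities. When this condition fails, their criterion is local. It does not bound how far a path can stray.

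A small example shows what can happen. Consider

$$
p=\tfrac12\mathcal N(0,I_2)+\tfrac12\mathcal N(0,Q^{-1}),\qquad Q=\operatorname{diag}(1+\delta,\kappa). \tag{1}
$$

For $\delta=0$, the condition of [2] holds everywhere. Now let $\delta=2/\kappa$ with $\kappa$ large. The second component dominates on a long, thin ellipse that is expensive to cross. Shortest paths between typical samples of the first component on opposite sides go around it. They reach a distance of order $\sqrt{\kappa\log\kappa}$ from the origin, although no standard deviation exceeds one.

This raises three questions. How large can the loss be? Does it come from the way the component metrics are blended, or from the choice $A^{-2}$ itself? What is the best guarantee available to a metric built from responsibilities and precisions?

Our contributions answer them:

- **The cost of squaring.** On stars, the worst excursion factor of $P^2$ is $(1+o(1))\kappa$. In the plane, any metric that approaches $A_k^{-2}$ at a fixed Hölder rate as component $k$ takes over has worst factor at least $(\frac14-o(1))\kappa$.
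- **A guarantee for every mixture.** Shortest paths of $P$ are within a factor $O(K^2)$ of the best possible log-likelihood deficit, whatever the dimension, weights, means and covariances. For stars the factor is $O(\min\{K,1+\log\kappa\})$.
- **Matching lower bounds.** In dimension at least four, no continuous, equivariant responsibility rule improves either order. For stars with $K\gg\log\kappa\to\infty$, none improves the leading constant.

Table 1 collects the rates. Section 2 gives the definitions, Section 3 treats the squared metric, and Section 4 states the optimality results. Appendix A discusses related work, and Appendices B–D contain the proofs.

| Metric | Stars | Arbitrary means |
|---|---|---|
| $P^2$ | $(1+o(1))\kappa$ | $\Theta(\kappa K^2)$ |
| $P$ | $\Theta(\min\{K,\log\kappa\})$ | $\Theta(K^2)$ |
| Best responsibility rule | $\Theta(\min\{K,\log\kappa\})$ | $\Theta(K^2)$ |

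**Table 1.** Worst-case excursion factors for $d\ge4$, $K\ge3$ and $\kappa\ge4$.

## 2 Background

The flow is an isometry for the pulled-back metric, so we work in the latent space $\mathbb R^d$. Let $p=\sum_{k=1}^K w_k\mathcal N(\mu_k,A_k)$, with $w_k>0$ and precisions $Q_k=A_k^{-1}$. The responsibilities and expected precision are

$$
\gamma_k(z)=\frac{w_k\mathcal N(z;\mu_k,A_k)}{p(z)},\qquad P(z)=\sum_k\gamma_k(z)Q_k .
$$

A *star* is a mixture whose means are all zero. Its precisions need not commute.

**Excursion factor.** Define the log-likelihood deficit, or *depth*, by

$$
H(z)=2\log\frac{\bar p}{p(z)},\qquad \bar p=\sum_k w_k\mathcal N(\mu_k;\mu_k,A_k).
$$

We have $\max p\le\bar p\le K\max p$, and $\bar p=\max p$ for stars. For one Gaussian, $H$ is the squared Mahalanobis distance from the mean. The *bottleneck depth* of two points is

$$
B(x,y)=\inf_{\text{paths from }x\text{ to }y}\ \max_{z\text{ on the path}}H(z).
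$$

For a star, $H$ increases along rays, so $B(x,y)=\max\{H(x),H(y)\}$. The excursion factor of a metric $g$ is

$$
\Lambda(p,g)=\sup\left\{\frac{H(z)}{B(x,y)}:\ x\ne y,\ z\text{ lies on a }g\text{-shortest path from }x\text{ to }y\right\}.
$$

Always $\Lambda\ge1$, and geodesic log-concavity implies $\Lambda=1$. The factor remains meaningful for separated modes, because it discounts the unavoidable loss of likelihood between them.

**Responsibility rules.** A *responsibility rule* is a map $F$ from finitely supported probability measures on positive-definite matrices to positive-definite matrices. It defines the metric

$$
g(z)=F\Big(\sum_k\gamma_k(z)\,\delta_{Q_k}\Big).
$$

We require two properties.

1. For each fixed list $Q_1,\dots,Q_K$, the value is continuous in $\gamma$ on the closed simplex.
2. The single-Gaussian metric $G(Q):=F(\delta_Q)$ satisfies $G(OQO^\top)=OG(Q)O^\top$ for orthogonal $O$.

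Examples include all powers $P^\alpha$, the average $\sum_k\gamma_kQ_k^2$, the inverse of the averaged covariance, and the log-Euclidean mean. We write $\Lambda_F(K,\kappa)$ for the supremum of $\Lambda$ over mixtures in $\mathbb R^d$ with at most $K$ components and $I\preceq Q_k\preceq\kappa I$. The supremum over stars is $\Lambda^\star_F(K,\kappa)$.

## 3 Limits of the Squared Metric

We first allow arbitrary continuous Riemannian metrics, asking only that they recover the score metric where one component dominates. For $\theta\in(0,1)$, call $g$ *$\theta$-consistent* if, for all $k$ and $u$,

$$
\big|\,|u|_{g(z)}-|Q_ku|\,\big|\le(1-\gamma_k(z))^\theta\sum_j|Q_ju|
\qquad\text{whenever }\gamma_k(z)\ge1-\theta. \tag{2}
$$

Here $|u|_M=(u^\top Mu)^{1/2}$. Elsewhere $g$ is unrestricted. The metric $P^2$ is $\theta$-consistent for every $\theta$, since $|Pu-Q_ku|\le(1-\gamma_k)\sum_j|Q_ju|$.

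**Theorem 1 (Detours between typical samples).** *Fix $\lambda,\theta\in(0,1)$. Let $p$ be the star (1) with $\delta=1/(\lambda^2\kappa)$, let $g$ be any $\theta$-consistent metric, and draw $x,y$ independently from $p$. As $\kappa\to\infty$, the following holds with probability at least $\frac18-o(1)$. The bottleneck depth satisfies $B(x,y)\le(1+o(1))\log\kappa$, while every $g$-shortest path from $x$ to $y$ contains a point $z$ with*

$$
H(z)\ge|z|^2\ge\big(\lambda^2(1-\lambda^2)-o(1)\big)\,\kappa\log\kappa .
$$

*If $g\succeq I$ everywhere, as holds for $P^2$, then $\lambda^2(1-\lambda^2)$ can be replaced by $\lambda^2$. The error terms are uniform in $g$.*

The choice $\lambda^2=\frac12$ gives $\Lambda\ge(\frac14-o(1))\kappa$ for every consistent metric. The next result shows that $P^2$ is within a factor of about four of this bound. A different blending of the metrics $A_k^{-2}$ therefore cannot change the order of the loss.

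**Theorem 2 (Worst case of the squared metric).** *Let $d\ge2$.*

*(a) For $K\ge2$, as $\kappa\to\infty$,*

$$
(1-o(1))\kappa\le\Lambda^\star_{P^2}(K,\kappa)\le(1+\sqrt\kappa)^2 .
$$

*The upper bound holds for every $\kappa\ge1$.*

*(b) For $K\ge3$ and $\kappa\ge4$, we have $\Lambda_{P^2}(K,\kappa)=\Theta(\kappa K^2)$, with absolute constants.*

## 4 Optimal Responsibility-Weighted Geometry

### 4.1 The unsquared metric

For one Gaussian, $A^{-1}$ and $A^{-2}$ have the same geodesics, so the unimodal setting does not distinguish them. For mixtures, the corresponding metrics $P$ and $P^2$ behave very differently. The metric $P$ goes back to Tipping [3], who used it for clustering.

**Theorem 3 (Likelihood guarantees).** *There is an absolute constant $C$ such that the following hold in every dimension.*

*(a) Every $K$-component star with $I\preceq Q_k\preceq\kappa I$ satisfies*

$$
\Lambda(p,P)\le\min\Big\{\big(1+\sqrt{2K}\big)^2,\ \big(2+\tfrac12\sqrt{\log\kappa}\big)^2\Big\}.
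$$

*(b) Every $K$-component Gaussian mixture satisfies $\Lambda(p,P)\le CK^2$.*

In example (1), removing the square lowers the factor from order $\kappa$ to at most $9$. In the discrete path energy of [2], it replaces $|P\Delta z|^2$ by $\Delta z^\top P\Delta z$, so each evaluation has the same order of cost.

### 4.2 Lower bounds for every rule

**Theorem 4 (Optimality).** *Let $F$ be any responsibility rule on $\mathbb R^d$.*

*(a) If $d\ge4$, then as $\min\{K,\kappa\}\to\infty$, uniformly in $F$ and $d$,*

$$
\Lambda_F^\star(K,\kappa)\ge(1-o(1))\,K\tanh\frac{\log\kappa}{4K}.
$$

*(b) If $d\ge2$ and $K\ge2$, then $\Lambda_F(K,1)\ge4(K-1)^2/\pi^2$.*

The ratio between the bounds in Theorems 3(a) and 4(a) is at most $2/\tanh2+o(1)<2.08+o(1)$. If $K$ or $\kappa$ is bounded, the upper bound is itself bounded. Hence, for $d\ge4$, the metric $P$ is optimal on stars up to an absolute constant for all $K$ and $\kappa$. When $K\gg\log\kappa\to\infty$, the constants agree:

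$$
\inf_F\Lambda_F^\star(K,\kappa)\ \sim\ \Lambda_P^\star(K,\kappa)\ \sim\ \tfrac14\log\kappa .
$$

In particular, no rule makes all stars in $\mathbb R^4$ geodesically log-concave.

Part (a) uses a wall made of nested slabs. Both its crossing cost and the depth of its two faces are proportional to the number of scales it contains. A detour of the same cost reaches a depth proportional to the square of that number. The difficulty is that a rule may assign low cost to the components in the wall. We handle this by sending the detour along the cheapest direction in a family that includes, up to permutations of coordinates, every direction used to cross the wall.

The same constructions single out the exponent one.

**Corollary 5 (Choice of exponent).** *Fix $d\ge4$, $K\ge3$ and $\alpha\ge0$. Then $\Lambda^\star_{P^\alpha}(K,\kappa)=\Theta(\kappa^{|\alpha-1|})$ as $\kappa\to\infty$.*

## 5 Conclusion

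The log-concavity guarantee of [2] can give way to a loss of order $\kappa$ after a relative change of order $1/\kappa$ in one variance. This loss persists for every metric that recovers $A^{-2}$ in the sense of (2). The unsquared metric has the same single-Gaussian geodesics, gives a guarantee for every Gaussian mixture, and has the optimal worst-case order among responsibility rules in dimension at least four.

The lower bounds concern globally shortest paths. A local solver may return a different geodesic. Theorem 1 uses typical samples, whereas the stars in Theorem 4(a) may have very unequal weights and atypical endpoints. We have not determined the optimal rate for stars in dimensions two and three, or the best constant in Theorem 3(b).

## AI Use Statement

This paper was written by Claude (Anthropic). It reports no numerical experiments, and its proofs have not been machine-checked.

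## Appendix A. Related Work

**Pullback geometry.** The closest work is [2], which builds on [1]. It supplies the metric $P^2$, the study of Gaussian stars, and pointwise log-concavity criteria for diagonal stars and shared-covariance mixtures. Our results are consistent with those criteria and quantify the global loss when they fail.

**Blended and density-based metrics.** Tipping [3] averages inverse covariances under the responsibilities. Hauberg et al. [4] blend local metric tensors, and Arvanitidis et al. [5] invert local covariances. We know of no earlier worst-case likelihood bounds for these constructions. Fermat-type distances [6] penalize low density directly. They are not responsibility rules, and they do not preserve the straight geodesics of a single Gaussian.

**Obstructions to convexity.** Whether some metric makes a given function geodesically convex is studied in [7, 8]. The basic obstruction is a local minimum that is not global. The depth of a star has only one critical point, and our obstructions come instead from the behaviour of the metric where one component dominates.

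**Techniques.** The gradient-flow estimate in Appendix C.1 is the standard Łojasiewicz length argument. Appendix C.2 adapts the folklore observation that distant vertices of a shortest path in a graph have no common neighbours. It also uses the Hardy–Littlewood maximal inequality.

## Appendix B. Notation and Geometric Background

We write $d_g$ for Riemannian distance and $e_i$ for the standard basis vectors. Each metric below is continuous and bounded below by a positive multiple of $I$, so shortest paths exist. For the metrics in Theorem 1, the lower bound follows from (2) outside a compact set and from continuity inside it.

Put

$$
\omega_k=\frac{w_k\mathcal N(\mu_k;\mu_k,A_k)}{\bar p},\qquad m_k(z)=|z-\mu_k|_{Q_k},\qquad h_k=m_k^2-2\log\omega_k\ge0 .
$$

The $\omega_k$ sum to one, and any positive probability vector $\omega$ arises from suitable weights $w$. We have

$$
e^{-H/2}=\sum_ke^{-h_k/2},\qquad \gamma_k=e^{(H-h_k)/2},\qquad \min_kh_k-2\log K\le H\le\min_kh_k. \tag{3}
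$$

Also $\nabla H=2\sum_k\gamma_kQ_k(z-\mu_k)$. For a star with $I\preceq Q_k\preceq\kappa I$, it follows that

$$
\nabla H=2Pz,\qquad |z|^2\le H(z)\le\kappa|z|^2. \tag{4}
$$

**Lemma 6.** *For any mixture, $\sqrt H$ is $1$-Lipschitz with respect to $d_P$. If $g\succeq P$ and $z$ lies on a $g$-shortest path from $x$ to $y$, then*

$$
\sqrt{H(z)}\le\sqrt{B(x,y)}+\tfrac12d_g(x,y). \tag{5}
$$

*Proof.* By (3) and the nonnegativity of relative entropy,

$$
H=\sum_k\gamma_km_k^2+2\sum_k\gamma_k\log(\gamma_k/\omega_k)\ge\sum_k\gamma_km_k^2 .
$$

Cauchy–Schwarz then gives $|u^\top\nabla H|\le2\sqrt H\,|u|_P$. Thus $\sqrt{H+\varepsilon}$ is $1$-Lipschitz for every $\varepsilon>0$, and so is $\sqrt H$. For (5), compare $z$ with each endpoint and average the two inequalities. ∎

## Appendix C. Upper Bounds

### C.1 Gaussian stars

**Upper bound in Theorem 2(a).** Follow the flow $\dot z=-P(z)^{-1}z$, which converges to the origin. Its speed in the metric $P^2$ is $|z|$. By (4),

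$$
\frac{d}{dt}\sqrt H=-\frac{|z|^2}{\sqrt H}\le-\frac{|z|}{\sqrt\kappa}.
$$

Hence $d_{P^2}(0,z)\le\sqrt{\kappa H(z)}$, and so $d_{P^2}(x,y)\le2\sqrt{\kappa B(x,y)}$. Since $P^2\succeq P$, the bound follows from (5). ∎

**Lemma 7.** *If $\psi$ is positive, continuous and log-concave on $[0,1]$, then*

$$
\Big(\int_0^1\sqrt{\psi(t^2)}\,dt\Big)^2\le2\int_0^1\psi .
$$

*Proof.* Let $\varphi=\sqrt\psi$ attain its maximum $M$ at $u_0$. Log-concavity gives $M\varphi(u)\le\psi((u+u_0)/2)$, so $M\int\varphi\le2\int\psi$. Put $\tau=M^{-1}\int\varphi$. Since $\varphi\le M$ and $u^{-1/2}$ is decreasing,

$$
\int_0^1\varphi(t^2)\,dt=\int_0^1\frac{\varphi(u)}{2\sqrt u}\,du\le\int_0^\tau\frac{M}{2\sqrt u}\,du=\Big(M\int\varphi\Big)^{1/2}.\qquad∎
$$

**Proof of Theorem 3(a).** Fix $z$ and put $b(t)=|z|_{P(tz)}$. Then $d_P(0,z)\le\int_0^1b$. By (4), we have $H(z)=2\int_0^1t\,b(t)^2dt$ and $b\le\sqrt{\kappa H(z)}$. Split the integral at $\kappa^{-1/2}$ and apply Cauchy–Schwarz to the second part:

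$$
\int_0^1b\le\sqrt{H(z)}+\Big(\int_{\kappa^{-1/2}}^1\frac{dt}t\Big)^{1/2}\Big(\frac{H(z)}2\Big)^{1/2}
=\big(1+\tfrac12\sqrt{\log\kappa}\big)\sqrt{H(z)} .
$$

For the other estimate, put $a_k=|z|_{Q_k}^2$ and

$$
\psi_k(u)=\gamma_k(\sqrt u\,z)=\frac{\omega_ke^{-ua_k/2}}{\sum_j\omega_je^{-ua_j/2}} .
$$

Each $\psi_k$ is log-concave, and $H(z)=\sum_ka_k\int_0^1\psi_k$. Lemma 7 gives

$$
\int_0^1b\le\sum_k\sqrt{a_k}\int_0^1\sqrt{\psi_k(t^2)}\,dt\le\sum_k\Big(2a_k\int_0^1\psi_k\Big)^{1/2}\le\sqrt{2KH(z)} .
$$

Join $x$ to $y$ through the origin and insert either estimate into (5). ∎

### C.2 Arbitrary mixtures

Theorem 3(b) follows from (5) and the next proposition. A natural connecting path has up to $K$ segments, each of which may cross all $K$ components. Bounding these crossings separately would give a distance of order $K^2$. The proof saves one factor of $K$.

**Proposition 8.** *Every $K$-component mixture satisfies $d_P(x,y)\le C'K\sqrt{B(x,y)}$, where $C'$ is an absolute constant.*

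*Proof.* For $K=1$ this is the triangle inequality. Assume $K\ge2$ and write $B=B(x,y)$.

**Step 1: segments.** Parametrize a straight segment $\sigma$ by signed $Q_i$-arclength $s$, measured from the point of $\sigma$ that minimizes $m_i$. The linear term of the quadratic $m_i^2$ is nonnegative on $\sigma$, so

$$
m_i^2\ge\min_\sigma m_i^2+s^2,\qquad h_i\ge\min_\sigma h_i+s^2. \tag{6}
$$

Since $|u|_P\le\sum_i\sqrt{\gamma_i}\,|u|_{Q_i}$, the $P$-length of $\sigma$ is at most $\sum_iJ_i$, where $J_i=\int_\sigma\sqrt{\gamma_i}\,ds$ is taken in $Q_i$-arclength. We will use $\int_{\mathbb R}e^{-s^2/4}ds<4$.

**Step 2: the case $B\le\frac13\log K$.** Fix $\ell>B$ and a path from $x$ to $y$ on which $H\le\ell$. Put $\beta=e^{-\ell/2}$, $v_i=e^{-m_i^2/2}\in(0,1]$, and

$$
\Gamma(z,z')=\sum_i\omega_iv_i(z)v_i(z').
$$

On the path, $\sum_i\omega_iv_i\ge\beta$, so $\Gamma(z,z)\ge\beta^2$. By uniform continuity, there is a chain $x=z_0,\dots,z_N=y$ of points on the path with $\Gamma(z_{j-1},z_j)>\beta^2/2$ for all $j$. Choose one with $N$ minimal.

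There are $n>N/2$ even-indexed points. By minimality, any two of them have $\Gamma\le\beta^2/2$. Jensen's inequality gives

$$
n^2\beta^2\le\sum_i\omega_i\Big(\sum_{j\text{ even}}v_i(z_j)\Big)^2\le n+\tfrac12n^2\beta^2 ,
$$

and hence $N\le4\beta^{-2}$.

Consider the segment between consecutive points $z,z'$. On it, $v_i\ge v_i(z)v_i(z')$ by convexity of $m_i^2$. Thus $e^{-H/2}\ge\beta^2/2$ and $\gamma_i\le2\beta^{-2}\omega_iv_i$. The integral $\int\sqrt{v_i}\,ds$ is at most $4$ by (6), and at most $m_i(z)+m_i(z')$ by the triangle inequality. With $\hat m_i=\min\{4,m_i\}$, we obtain

$$
J_i\le\sqrt2\,\beta^{-1}\sqrt{\omega_i}\,\big(\hat m_i(z)+\hat m_i(z')\big).
$$

Concavity of $t\mapsto1-e^{-t/2}$ gives $\hat m_i^2\le17(1-v_i)$. At each chain point, therefore,

$$
\sum_i\sqrt{\omega_i}\,\hat m_i\le\sqrt{17K(1-\beta)}\le3\sqrt{K\ell}.
$$

Each segment has length at most $9\beta^{-1}\sqrt{K\ell}$. Summing over the chain and letting $\ell\downarrow B$ gives

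$$
d_P(x,y)\le36e^{3B/2}\sqrt{KB}\le36K\sqrt B .
$$

**Step 3: ellipsoids for the case $B>\frac13\log K$.** For integers $n\ge0$, define

$$
R_n^2=B+3\log K+8n,\qquad \mathcal E_{k,n}=\{h_k\le R_n^2\}.
$$

Then $2\le R_0^2\le10B$. By (3), some path from $x$ to $y$ lies in $\bigcup_k\mathcal E_{k,0}$. A nonempty $\mathcal E_{k,n}$ is compact and convex and contains $\mu_k$. For such a set, put

$$
D_{k,n}=\max\{R_0,\ \operatorname{diam}_{d_P}\mathcal E_{k,n}\}.
$$

Given a nonempty $\mathcal E_{j,n}$, let $n_i$ be the least positive integer such that $\mathcal E_{i,n+n_i}$ meets it. We claim that

$$
D_{j,n}\le24R_n\sum_i4^{-n_i}\le6KR_n. \tag{7}
$$

On a segment in $\mathcal E_{j,n}$ we have $H\le R_n^2$. By (3) and (6), $\sqrt{\gamma_i}\le\min\{1,e^{(R_n^2-s^2)/4}\}$ there. Since $s^2-R_n^2\ge(|s|-R_n)^2$ for $|s|\ge R_n$, this gives $J_i\le2R_n+4\le6R_n$. If $n_i\ge2$, then $h_i>R_n^2+8(n_i-1)$ on the segment, and (6) gives $J_i\le4e^{-2(n_i-1)}$. In both cases $J_i\le24R_n4^{-n_i}$, which bounds the diameter. The middle expression in (7) also exceeds $R_0$, because $n_j=1$. This proves (7).

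**Step 4: a maximal-function bound.** Let $L=d_P(x,y)$. Define a measure of mass $K$ on the line, and its maximal function, by

$$
\nu=\sum_i\delta_{d_P(x,\mu_i)},\qquad M\nu(t)=\sup_{\rho>0}\frac{\nu([t-\rho,t+\rho])}{2\rho}.
$$

We show that $M\nu\ge1/(576R_0)$ on $[0,L]$.

Fix $t\in[0,L]$, and choose $z$ on the path of Step 3 with $d_P(x,z)=t$. Call $(j,n)$ *admissible* if $\mathcal E_{j,n}$ is nonempty and $d_P(z,\mathcal E_{j,n})\le D_{j,n}$. Some pair $(j,0)$ is admissible. By (7), $2^{-n}D_{j,n}\to0$ as $n\to\infty$, so we can choose an admissible pair $(j,n)$ that maximizes this quantity. Write $D=D_{j,n}$.

Maximality and (7) give $R_0\le2^{-n}\,6KR_n$. Since $R_n^2\le(1+4n)R_0^2\le3\cdot2^nR_0^2$, it follows that $2^n\le108K^2\le K^9$. Thus $8n\le104\log K\le35R_0^2$, and

$$
R_n\le6R_0. \tag{8}
$$

For each $i$, the set $\mathcal E_{i,n+n_i}$ meets $\mathcal E_{j,n}$, so it lies within distance $2D$ of $z$. If $D_{i,n+n_i}>2^{n_i}D$, then $(i,n+n_i)$ would be admissible and would contradict maximality. Hence

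$$
|d_P(x,\mu_i)-t|\le d_P(z,\mu_i)\le2D+2^{n_i}D\le2^{n_i+1}D .
$$

At most $2^{r+2}D\,M\nu(t)$ indices can therefore have $n_i=r$. Substituting into (7),

$$
D\le24R_n\sum_{r\ge1}4^{-r}2^{r+2}D\,M\nu(t)=96R_nD\,M\nu(t).
$$

Together with (8), this proves the lower bound on $M\nu(t)$.

The Hardy–Littlewood inequality [9, Theorem 7.4] states that $|\{M\nu>s\}|\le3\nu(\mathbb R)/s$ for every finite positive Borel measure $\nu$ on $\mathbb R$ and every $s>0$. It yields $L\le1728KR_0\le1728K\sqrt{10B}$. ∎

## Appendix D. Lower Bounds

### D.1 Typical samples

**Proof of Theorem 1.** Put

$$
S=\log\det Q=\log\kappa+o(1),\qquad W=\sqrt{\kappa S},\qquad X=\sqrt{S/\delta}=\lambda W .
$$

With $\Delta(z)=\delta z_1^2+(\kappa-1)z_2^2$, the responsibilities satisfy

$$
\gamma_2/\gamma_1=e^{(S-\Delta)/2}. \tag{9}
$$

*The endpoints.* With probability $\frac18-o(1)$, both samples come from the first component, $x_2y_2<0$, and

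$$
|x|,|y|\le S^{1/4},\qquad |x_2|,|y_2|\ge\kappa^{-1/4}.
$$

We work on this event. Since $\omega_1=(1+e^{S/2})^{-1}$, equation (3) gives $B(x,y)\le S+\sqrt S+o(1)$.

*The detour.* Let $X_+=X(1+S^{-1/2})^{1/2}$, and follow the polygon

$$
x\to(X_+,x_2)\to(X_+,y_2)\to y .
$$

For large $\kappa$, we have $\Delta\ge S+\sqrt S$ along it, so $\gamma_2=o(1)$. By (2), each horizontal side has length $(1+o(1))X$. On the vertical side, $\gamma_2\le e^{-(\kappa-1)z_2^2/2}$, so its length is at most

$$
2S^{1/4}+(1+\kappa)\int_{\mathbb R}e^{-\theta(\kappa-1)t^2/2}dt=O(\sqrt{\kappa/\theta})=o(W).
$$

Thus

$$
d_g(x,y)\le(2\lambda+o(1))W. \tag{10}
$$

*The crossing.* Take a shortest path and write $\max|z_1|=\xi X$ along it. If $\xi\ge1$, both conclusions follow from (4). Otherwise define $\tau\ge0$ by

$$
(\kappa-1)\tau^2=\big(S-\sqrt S-\xi^2S\big)_+ .
$$

For large $\kappa$, we have $\tau<\kappa^{-1/4}$, so the path crosses the strip $|z_2|<\tau$. On the part of the path in this strip, $\Delta\le S-\sqrt S$. Equations (9) and (2) give $|u|_g\ge(1-o(1))|Qu|$ there. The length is therefore at least

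$$
(1-o(1))\,2\kappa\tau=\big(2\sqrt{1-\xi^2}-o(1)\big)W .
$$

Comparison with (10) gives $\xi^2\ge1-\lambda^2-o(1)$. Since $\max|z|^2\ge\xi^2\lambda^2\kappa S$, the first conclusion follows.

Suppose also that $g\succeq I$. Then along the entire path,

$$
|\dot z|_g\ge(1-o(1))\big(\dot z_1^2+\kappa^2\dot z_2^2\,\mathbf 1_{|z_2|<\tau}\big)^{1/2}.
$$

The total variation of $z_1$ is at least $2\xi X-2S^{1/4}$. By Minkowski's inequality, the length is at least

$$
\big(2\sqrt{\lambda^2\xi^2+1-\xi^2}-o(1)\big)W .
$$

Now (10) forces $(1-\lambda^2)(1-\xi^2)\le o(1)$, so $\xi\ge1-o(1)$. ∎

**Lower bound in Theorem 2(a).** Apply Theorem 1 to $P^2$ and let $\lambda\uparrow1$. For $d>2$, add coordinates with unit precision in both components. The metric is then a product, and shortest paths between points of the original plane stay in that plane. ∎

### D.2 The limit of sharp responsibilities

Consider finitely many quadratics $f_k(z)=s_k+|z-\mu_k|^2_{Q_k}$ with $\min_ks_k=0$. Let $f=\min_kf_k$, and let $\Omega_k$ be the open set on which $f_k$ is the unique minimum. For a rule $F$, define the *cost* of a Lipschitz curve $\zeta$ by

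$$
\operatorname{cost}(\zeta)=\sum_k\int_{\zeta^{-1}(\Omega_k)}|\dot\zeta|_{G(Q_k)}\,dt .
$$

Motion within the set of ties is not charged. This lets us avoid any assumption on how $F$ blends components.

**Lemma 9.** *Let $x\ne y$ be connected by a path in $\{f\le S\}$, where $S>0$. Suppose that a polygon from $x$ to $y$ has cost $U$ and contains only finitely many ties. Suppose also that every Lipschitz curve from $x$ to $y$ in $\{f<E\}$ has cost greater than $U$. Then mixtures with precisions $Q_k$ have excursion factors under $F$ with supremum at least $E/S$. If all $\mu_k$ vanish, these mixtures can be taken to be stars.*

*Proof.* Let $p_T$ have means $\sqrt T\mu_k$, precisions $Q_k$, and $\omega_k\propto e^{-Ts_k/2}$. By (3),

$$
|H_T(\sqrt Tz)-Tf(z)|\le2\log K,\qquad \gamma_k(\sqrt Tz)\propto e^{-Tf_k(z)/2}. \tag{11}
$$

Let $g_T(z)$ be the metric matrix of $p_T$ at $\sqrt Tz$. Dilation by $\sqrt T$ takes $g_T$-shortest paths to shortest paths for $p_T$. By continuity on the simplex, the $g_T$ are bounded above and below by fixed positive multiples of $I$. They converge to $G(Q_k)$ locally uniformly on $\Omega_k$. By dominated convergence, the $g_T$-length of the polygon tends to $U$.

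Choose constant-speed $g_T$-shortest paths $\zeta_T:[0,1]\to\mathbb R^d$ from $x$ to $y$. They are uniformly Lipschitz, so a subsequence converges uniformly to a Lipschitz curve $\zeta$. Take finitely many disjoint compact intervals, each contained in some $\zeta^{-1}(\Omega_k)$. On each, $g_T(\zeta_T)\to G(Q_k)$ uniformly, and length in the fixed norm $G(Q_k)$ is lower semicontinuous. Exhausting the sets $\zeta^{-1}(\Omega_k)$ by such intervals gives $\operatorname{cost}(\zeta)\le U$.

Hence $\zeta$ reaches $\{f\ge E\}$. By (11), the paths $\sqrt T\zeta_T$ reach depth $(E-o(1))T$ along the subsequence, while their bottleneck depth is at most $TS+2\log K$. ∎

### D.3 Two families of stars

Let $d\ge4$. We display the first four entries of diagonal matrices, and set all further entries to one. Equivariance under coordinate reflections shows that $G(Q)$ is diagonal whenever $Q$ is. For $a,b\ge1$, define

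$$
Q_{a,b}=\operatorname{diag}(a,1,b,1),\qquad c(a,b)=\sqrt{G(Q_{a,b})_{11}/a},\qquad c_0(a,b)=\sqrt{G(Q_{a,b})_{22}} .
$$

These are the costs of moving one standard deviation along $e_1$ and $e_2$. Equivariance under permutations gives $G(Q_{a,b})_{44}=c_0(a,b)^2$.

The first family shows that a good rule cannot make $c_0$ much larger than $c$.

**Lemma 10 (Mirror).** *For $1<a\le\kappa$ and $1\le b\le\kappa$,*

$$
\Lambda_F^\star(2,\kappa)\ge\min\Big\{\frac a4,\ \frac{c_0(a,b)^2}{64\,c(a,b)^2}\Big\}.
$$

*Proof.* Let $E$ be this minimum, and put $\varepsilon=2\sqrt{E/a}\le1$. Let $O$ be the reflection in the hyperplane $z_1=\varepsilon z_2$. Take $f_1(z)=|z|^2_{Q_{a,b}}$ and $f_2(z)=f_1(Oz)$. A direct calculation gives

$$
f_1-f_2=\frac{4(a-1)\varepsilon}{(1+\varepsilon^2)^2}\,(z_1-\varepsilon z_2)(\varepsilon z_1+z_2).
$$

The points $x=e_2\in\Omega_1$ and $y=Oe_2\in\Omega_2$ are connected through the origin in $\{f\le1\}$. The polygon $x\to e_2+\varepsilon e_1\to y$ contains one tie. Its two sides have equal cost by equivariance, and its total cost is

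$$
2\varepsilon\sqrt a\,c=4c\sqrt E\le c_0/2 .
$$

At any tie, $|z_1|\ge\varepsilon|z_2|$, so $f\ge az_1^2\ge4Ez_2^2$. A curve from $x$ to $y$ in $\{f<E\}$ thus has $|z_2|<\frac12$ when it first leaves $\Omega_1$. Since $G(Q_{a,b})$ is diagonal, it has by then accumulated cost greater than $c_0/2$. Apply Lemma 9. ∎

**Lemma 11 (Wall).** *Let $1=q_0<q_1<\dots<q_n\le\kappa$ and $q_{n+1}=\infty$. For $1<a\le\kappa$ and $1\le b\le\kappa$, put*

$$
V=\sum_{k=1}^nc(q_k,a)\Big(1-\sqrt{\frac{q_k}{q_{k+1}}}\Big),\qquad
S=\frac4{q_1}+\sum_{k=1}^n\Big(1-\frac{q_{k-1}}{q_k}\Big).
$$

*If $R>0$ satisfies*

$$
\frac{\sqrt a\,c(a,b)+c_0(a,b)}{\sqrt{a-1}}\,R+\frac{2c_0(a,b)}{\sqrt{q_1}}<V, \tag{12}
$$

*then $\Lambda_F^\star(n+2,\kappa)\ge R^2/S$.*

*Proof.* Fix $0<E<R^2$. Put $t_k=q_k^{-1/2}$, so that $t_{n+1}=0$. Define $s_n=0$ and $s_{k-1}=s_k+1-q_{k-1}/q_k$. We use an outer component, $n$ wall components, and a component that ends the wall:

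$$
\begin{aligned}
f_0(z)&=s_0+z^\top\operatorname{diag}(a,1,b,1)\,z,\\
f_k(z)&=s_k+z^\top\operatorname{diag}(a,q_k,1,1)\,z\qquad(1\le k\le n),\\
f_*(z)&=E+z^\top\operatorname{diag}(1,1,b,a)\,z .
\end{aligned}
$$

Let $x=-2t_1e_2$ and $y=2t_1e_2$. On the segment between them, $f\le f_0\le S$.

*Crossing the wall.* For $1\le j\le n$,

$$
(s_j+q_jz_2^2)-(s_{j-1}+q_{j-1}z_2^2)=(q_j-q_{j-1})(z_2^2-t_j^2). \tag{13}
$$

The remaining terms of $f_0,\dots,f_n$ agree, apart from the nonnegative term $(b-1)z_3^2$ in $f_0$. Also $f_*\ge E$. Therefore each point of $\{f<E\}$ with $t_{k+1}<|z_2|<t_k$ lies in $\Omega_k$, for $1\le k\le n$.

The precision of component $k$ is a coordinate permutation of $Q_{q_k,a}$. Motion in $\Omega_k$ thus costs at least $\sqrt{q_k}\,c(q_k,a)$ per unit change in $z_2$. A curve from $x$ to $y$ in $\{f<E\}$ crosses both slabs belonging to each $k$, so it costs at least $2V$.

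*Going around it.* Put $X=R/\sqrt{a-1}$ and take the polygon

$$
x\to x+Xe_1\to y+Xe_1\to y .
$$

By (13), each side parallel to $e_1$ lies in $\Omega_0\cup\Omega_*$, except for at most one tie. On the middle side, $f_j-f_*\ge(a-1)X^2-E>0$ for $0\le j\le n$, so that side lies in $\Omega_*$.

The precision of $f_*$ is $Q_{a,b}$ with coordinates one and four exchanged. Hence unit motion along either $e_1$ or $e_2$ costs $c_0(a,b)$ in $\Omega_*$. The polygon costs at most

$$
2\big(\sqrt a\,c(a,b)+c_0(a,b)\big)X+4t_1c_0(a,b),
$$

which is less than $2V$ by (12). Apply Lemma 9 and let $E\uparrow R^2$. ∎

### D.4 Optimality for stars

**Proof of Theorem 4(a).** Let $K$ and $\kappa$ be large, and put $N=\log\kappa$. Since $K\tanh(N/4K)\le N/4$, we may assume that $\Lambda^\star_F(K,\kappa)<N$.

Set $n=K-2$. Let $q_1,\dots,q_n$ be the geometric progression from $N^4$ to $\kappa$, and put

$$
\tau=\sqrt{q_1/q_2}=\exp\Big(-\frac{N-4\log N}{2(n-1)}\Big),\qquad W=1+(n-1)(1-\tau).
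$$

Then $W\le1+N/2$, and $W\to\infty$ as $\min\{K,\kappa\}\to\infty$.

Choose $(a,b)$ to minimize $c$ over the finite set $\{q_1,\dots,q_n\}^2$. Write $c=c(a,b)$ and $c_0=c_0(a,b)$. Every pair $(q_k,a)$ belongs to the same set, so $c(q_k,a)\ge c$. The quantities in Lemma 11 therefore satisfy

$$
V\ge cW,\qquad S=1+3N^{-4}+(n-1)(1-\tau^2)\le(1+\tau)W+3N^{-4}.
$$

Since $a/4\ge N^4/4>N$, Lemma 10 and our assumption give $c_0<8c\sqrt N$. With $R=W-1\le N/2$, the left side of (12) is at most

$$
c\Big(R\sqrt{\frac{N^4}{N^4-1}}+\frac{8\sqrt N\,R}{\sqrt{N^4-1}}+\frac{16\sqrt N}{N^2}\Big)=c\big(W-1+O(N^{-1/2})\big).
$$

This is less than $cW$ for large $\kappa$. Lemma 11 now gives

$$
\Lambda_F^\star(K,\kappa)\ge\frac{(W-1)^2}{(1+\tau)W+3N^{-4}}
\ge(1-o(1))(n-1)\frac{1-\tau}{1+\tau}.
$$

Finally,

$$
(n-1)\frac{1-\tau}{1+\tau}=(K-3)\tanh\frac{N-4\log N}{4(K-3)}\ge(1-o(1))K\tanh\frac N{4K},
$$

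because $\tanh(su)\ge s\tanh u$ for $0\le s\le1$ and $u\ge0$. None of the error terms depends on $F$ or $d$. ∎

**Proof of Corollary 5.** A constant multiple $g$ of $P^\alpha$ satisfies $P\preceq g\preceq\kappa^{|\alpha-1|}P$. Appendix C.1 gives $d_P(x,y)\le2\sqrt{2KB(x,y)}$, so (5) proves the upper bound.

For the lower bound, note that $c(a,b)=a^{(\alpha-1)/2}$ and $c_0=1$. The case $\alpha=1$ follows from $\Lambda\ge1$. If $\alpha<1$, Lemma 10 with $a=\kappa$ gives $\kappa^{1-\alpha}/64$. If $\alpha>1$, use Lemma 11 with $n=1$, $q_1=\kappa$, $a=2$ and $b=1$. Then $V=\kappa^{(\alpha-1)/2}$ and $S\le4$, and $R=V/(2^{1+\alpha/2}+2)$ satisfies (12) for large $\kappa$. ∎

### D.5 Distinct means

**Proof of Theorem 4(b).** Take equal weights and unit precisions. Space the means equally on a semicircle of radius $\rho$ centred at the origin, with the first and last at its ends $x$ and $y$. Every rule gives the constant metric $G(I)$. The shortest path therefore passes through the origin, where $H=\rho^2$. Following the arc instead and using (3) gives

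$$
B(x,y)\le\Big(\frac{\pi\rho}{2(K-1)}\Big)^2+2\log K .
$$

Let $\rho\to\infty$. ∎

**Proof of Theorem 2(b).** Since $P\preceq P^2\preceq\kappa P$, Proposition 8 and (5) give the upper bound.

For the lower bound, it suffices as before to work in the plane. Put $\tau=(K-2)/\sqrt\kappa$ and $\sqrt E=(\kappa-3)\tau/2$. Let $u_1,\dots,u_{K-1}$ be equally spaced from $-\tau$ to $\tau$, and take

$$
f_k=2z_1^2+\kappa(z_2-u_k)^2,\qquad f_*=E+|z|^2,\qquad x=-\tau e_2,\quad y=\tau e_2 .
$$

The spacing is $2/\sqrt\kappa$, so $f\le1$ on the segment from $x$ to $y$. Within $\{f<E\}$, the function $f_*$ is never minimal, and ties occur at only finitely many values of $z_2$. Since $G(Q)=Q^2$, every connecting curve in this set costs at least $2\kappa\tau$.

Choose $X$ with $\sqrt{E+\tau^2}<X<\sqrt E+\tau=(\kappa-1)\tau/2$. The polygon $x\to x+Xe_1\to y+Xe_1\to y$ has two ties, and its middle side lies in $\Omega_*$. Its cost is at most $4X+2\tau<2\kappa\tau$. Lemma 9 gives

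$$
\Lambda_{P^2}(K,\kappa)\ge E=\frac{(K-2)^2(\kappa-3)^2}{4\kappa}\ge\frac{\kappa K^2}{576}.\qquad∎
$$
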